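# A Short Proof of the Distance Bound for k-wise Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider how far a distribution over $\{0,1\}^n$ can be from $k$-wise independence when its biases on sets of size at most $k$ have Euclidean norm $b_2$. Alon, Andoni, Kaufman, Matulef, Rubinfeld and Xie bounded the statistical distance by $O((\log n)^{k/2}b_2)$, and based their tester for $k$-wise independence on this theorem. O'Donnell and Zhao later removed the logarithm, using linear programming duality and hypercontractivity.

We prove the bound $2\cdot 8^{k/2}b_2$ with neither tool. We write down the correction to the distribution as an explicit sum of squares, and verify it by two applications of the Cauchy–Schwarz inequality and a telescoping sum. The theorem of Alon et al. follows for all $n$ and $k$, as do their upper bounds for testing $k$-wise independence.

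## 1 Introduction

A random string in $\{0,1\}^n$ is *$k$-wise independent* when every $k$ of its bits are jointly uniform. Equivalently, the parity of every non-empty set of at most $k$ bits is a fair coin. These parities are easy to estimate from samples, but samples can only show that they are nearly fair. To test $k$-wise independence, one therefore needs to know that a distribution with nearly fair parities is close to one whose parities are exactly fair.

Alon, Goldreich and Mansour [2] proved the first bound of this kind. Alon, Andoni, Kaufman, Matulef, Rubinfeld and Xie [1] showed that, up to logarithmic factors, the distance is controlled by the Euclidean norm of the parity imbalances. O'Donnell and Zhao [12] sharpened that theorem and gave the simplest earlier proof we know. Extensions to other product spaces appear in [13, 5].

Here we give a proof that fits on a page and assumes only the orthonormality of the parity functions.

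### 1.1 Our Results and Techniques

The bounds are stated in terms of the following quantities.

**Definition 1.1 (Bias).** *For a distribution $D$ over $\{0,1\}^n$ and $S\subseteq[n]$, let $\mathit{bias}_D(S)=\mathbf E_{x\leftarrow D}\big[(-1)^{\sum_{i\in S}x_i}\big]$. Put*

$$b_1=\sum_{1\le |S|\le k}|\mathit{bias}_D(S)|,\qquad b_2=\Big(\sum_{1\le |S|\le k}\mathit{bias}_D(S)^2\Big)^{1/2}.$$

Write $\Delta(D,\mathcal D_{\rm kwi})$ for the statistical distance from $D$ to the nearest $k$-wise independent distribution. The main theorem of [1], Theorem 3.1 there, is that $\Delta(D,\mathcal D_{\rm kwi})=O((\log n)^{k/2}b_2)$. We prove it in the stronger form $\Delta(D,\mathcal D_{\rm kwi})\le 2\cdot 8^{k/2}b_2$. Table 1 compares the proofs.

**Table 1: Summary of Distance Bounds**

| Reference | Bound on $\Delta(D,\mathcal D_{\rm kwi})$ | Ingredients |
|---|---|---|
| [2] | $b_1$ | one correction for each bias |
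| [1] | $O((\log n)^{k/2})\,b_2$ | hypercontractivity, BCH-based distributions, heavy and light points |
| [12] | $e^k\,b_2$ | hypercontractivity, Farkas' lemma |
| this paper | $2\cdot 8^{k/2}\,b_2$ | Cauchy–Schwarz, a telescoping sum |

Our base $\sqrt8\approx2.83$ is a little larger than the base $e$ of [12], which can itself be lowered using [6, 9]. We do not improve the best known constant. The lower bounds of [1] and its results on testing almost $k$-wise independence are separate theorems, which we do not revisit.

#### 1.1.1 Distance to k-wise independence

As in [2, 12], we add a little mass to $D$ and renormalize. Let $g$ be the part of the density of $D$ on Fourier levels $1$ through $k$. We need a non-negative function of small mean whose part on those levels is $-g$. For $t>0$, consider

$$\frac{(t-g)^2}{2t}=\frac t2-g+\frac{g^2}{2t}.$$

This function is non-negative, and its middle term is the one we want. The last term creates new biases, but for $t=8^{k/2}\|g\|_2$ their norm is at most half that of the old ones. Another square removes these in turn, and so on. The masses added are bounded by a geometric series.

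**Comparison with earlier proofs.** The proof in [1] subtracts $g$ and then repairs the negative values that appear. This takes a tail bound for $g$ and a family of $k$-wise independent distributions with small support. In our construction no negative value ever appears.

The proof in [12] treats the added function as the unknown of a linear program with $2^n$ variables. Farkas' lemma reduces its existence to the inequality $\|p\|_2\le e^k\|p\|_1$ for polynomials of degree $k$. This inequality is quoted from [11, Theorem 9.22], where it is derived from the hypercontractivity theorem and Hölder's inequality. If one settles for $3^k$, that route still needs Bonami's fourth moment inequality [4], interpolation between norms, and duality. We replace the first by a direct count (Lemma 3.2), and the other two by the identity above. We also obtain a formula for the correction, computable from the biases in $n^{O(k)}$ operations (Appendix A.2).

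Two of our ingredients have well-known relatives. Removing an error in geometrically decreasing steps is the device behind the open mapping theorem. Haagerup and Musat [8], for example, combine it with truncation and a fourth moment estimate to build bounded functions with prescribed first-level coefficients. Lemma 3.2, with $3^k$ in place of $8^{k/2}$, follows from Bonami's inequality, for which combinatorial proofs are known [7, 3]. Our proof of the lemma is a discrete version of the usual Cauchy–Schwarz bound on contractions in the product formula for Wiener chaos (see [10]). What we believe to be new is the correction by squares, which makes this elementary estimate sufficient.

#### 1.1.2 Testing k-wise independence

**Definition 1.2 (Tester).** *Let $0<\delta<1$. A tester for $k$-wise independence receives independent samples from $D$. It must answer "Yes" with probability at least $2/3$ when $D$ is $k$-wise independent, and "No" with probability at least $2/3$ when $\Delta(D,\mathcal D_{\rm kwi})\ge\delta$.*

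The tester of [1, Theorem 3.4] takes $O(k(\log n)^{k+1}n^k/\delta^2)$ samples and time $(n^{2k}/\delta^2)^{1+o(1)}$. O'Donnell and Zhao [12] removed the logarithms by estimating $b_2$ instead of the largest bias. Following them, we deduce from our bound a tester with $O(n^k/\delta^2)$ samples and time $O(n^{2k}/\delta^2)$.

## 2 Preliminaries

Throughout, $n\ge2$ and $1\le k\le n$, and logarithms are to base 2. We write $[n]=\{1,\dots,n\}$, and $S\oplus T$ for the symmetric difference of two sets. Let $M=\sum_{i=1}^k\binom ni$. We use the standard estimates $M\le n^k$ and $M\le(en/k)^k$.

### 2.1 Distributions and Distances

The *density* of a distribution $D$ over $\{0,1\}^n$ is $\varphi=2^nD$. The statistical distance between two distributions is

$$\Delta(D,D')=\frac12\sum_x|D(x)-D'(x)|=\sum_x\max\{D(x)-D'(x),0\}.$$

**Fact 2.1.** *If $w\ge0$ and $D'\ge D/(1+w)$ pointwise, then $\Delta(D,D')\le w$.*

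Indeed, each term of the last sum is then at most $wD(x)$.

### 2.2 The Fourier Transform

For $f:\{0,1\}^n\to\mathbb R$, let $\mathbf E f$ be its average over the cube, and let $\|f\|_p=(\mathbf E|f|^p)^{1/p}$. The functions $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ are an orthonormal basis. Thus $f=\sum_S\hat f(S)\chi_S$ with $\hat f(S)=\mathbf E[f\chi_S]$, and $\|f\|_2^2=\sum_S\hat f(S)^2$. Since $\chi_S\chi_T=\chi_{S\oplus T}$,

$$\widehat{f^2}(T)=\sum_S\hat f(S)\hat f(S\oplus T).\tag{1}$$

We say that $f$ has *degree at most $k$* if $\hat f(S)=0$ whenever $|S|>k$. The projection onto levels $1$ through $k$ is the linear map

$$Lf=\sum_{1\le|S|\le k}\hat f(S)\chi_S .$$

It sends constants to zero. Every function in its range has mean zero, has degree at most $k$, and is fixed by $L$.

### 2.3 Biases and k-wise Independence

If $\varphi$ is the density of $D$, then $\hat\varphi(S)=\mathit{bias}_D(S)$. Hence $\|L\varphi\|_2=b_2$.

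**Fact 2.2.** *$D$ is $k$-wise independent if and only if $L\varphi=0$.*

To see this, let $I$ be a set of $k$ coordinates. For $v\in\{0,1\}^I$ we have $\Pr_{x\leftarrow D}[x|_I=v]=2^{-k}\sum_{S\subseteq I}\hat\varphi(S)\chi_S(v)$. This is constant in $v$ exactly when $\hat\varphi(S)=0$ for every non-empty $S\subseteq I$.

## 3 Testing k-wise independence

We prove the distance bound in Section 3.1 and apply it to testing in Section 3.2. From now on, $K=8^{k/2}$.

### 3.1 Upper bound on the distance

**Theorem 3.1 (Distance bound).** *Every distribution $D$ over $\{0,1\}^n$ satisfies*

$$\Delta(D,\mathcal D_{\rm kwi})\le 2\cdot 8^{k/2}\,b_2 .$$

*In particular, with absolute implied constants, $\Delta(D,\mathcal D_{\rm kwi})\le O\big((\log n)^{k/2}\big)\,b_2$ and*

$$\Delta(D,\mathcal D_{\rm kwi})\le O\big((n\log n)^{k/2}\big)\max_{1\le|S|\le k}|\mathit{bias}_D(S)| .$$

We first bound the biases that one square can create, and then add up the squares.

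**Lemma 3.2.** *If $g$ has degree at most $k$, then $\|L(g^2)\|_2\le K\|g\|_2^2$.*

*Proof.* For $A\subseteq[n]$, let $W(A)=\sum_{S\supseteq A}\hat g(S)^2$. Then

$$\sum_AW(A)=\sum_S2^{|S|}\hat g(S)^2\le 2^k\|g\|_2^2 .$$

Fix $T$ with $|T|\le k$, and group the terms of (1) according to $A=S\cap T$. Within one group, the sets $S$ are distinct supersets of $A$, and the sets $S\oplus T$ are distinct supersets of $T\setminus A$. Applying Cauchy–Schwarz to each group gives

$$\big|\widehat{g^2}(T)\big|\le\sum_{A\subseteq T}\sqrt{W(A)\,W(T\setminus A)} .$$

This sum has at most $2^k$ terms. By Cauchy–Schwarz again, and because the pair $(A,T\setminus A)$ determines $T$,

$$\|L(g^2)\|_2^2\le 2^k\sum_{T}\sum_{A\subseteq T}W(A)\,W(T\setminus A)\le 2^k\Big(\sum_AW(A)\Big)^2\le 8^k\|g\|_2^4 .\qquad\square$$

*Proof of Theorem 3.1.* Let $\varphi$ be the density of $D$. By Fact 2.2 we may assume $b_2>0$. Define

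$$g_1=\frac{L\varphi}{b_2},\qquad g_{j+1}=\frac{L(g_j^2)}{K},\qquad h=\frac{b_2}{K}\sum_{j\ge1}2^{-j}(K-g_j)^2 .\tag{2}$$

Since $\|g_1\|_2=1$, Lemma 3.2 gives $\|g_j\|_2\le1$ for every $j$. The cube is finite, so the series converges absolutely, and $L$ and $\mathbf E$ may be applied term by term. Clearly $h\ge0$.

Each $g_j$ lies in the range of $L$, so expanding the square gives

$$L\big((K-g_j)^2\big)=K(g_{j+1}-2g_j),\qquad \mathbf E\big[(K-g_j)^2\big]=K^2+\|g_j\|_2^2 .\tag{3}$$

By the first identity, the series for $Lh$ telescopes:

$$Lh=b_2\sum_{j\ge1}\big(2^{-j}g_{j+1}-2^{-(j-1)}g_j\big)=-b_2g_1=-L\varphi .$$

By the second, $w=\mathbf Eh$ is at most $(K+1/K)\,b_2\le 2Kb_2$.

The function $(\varphi+h)/(1+w)$ is non-negative, has mean $1$, and is sent to zero by $L$. By Fact 2.2, it is the density of a $k$-wise independent distribution $D'$. As $D'\ge D/(1+w)$, Fact 2.1 gives $\Delta(D,D')\le w\le 2Kb_2$.

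For the remaining assertions, note that $K\le(\log n)^{k/2}$ when $n\ge256$. The finitely many pairs $(n,k)$ with $n<256$ affect only the absolute constant. Finally, $b_2$ is at most $\sqrt M\le n^{k/2}$ times the largest absolute bias. $\square$

### 3.2 The testing algorithm

The tester compares the length of the vector of empirical biases with a threshold.

> **Algorithm** `Test-Bias-Norm`$(D,k,\delta)$
>
> 1. Set $\tau=\delta/(6K)$, and draw $m=\lceil 3M/\tau^2\rceil$ samples $x^{(1)},\dots,x^{(m)}$ from $D$.
> 2. For each $S$ with $1\le|S|\le k$, compute $\tilde\beta_S=\frac1m\sum_{i=1}^m\chi_S(x^{(i)})$.
> 3. Answer "Yes" if $\sum_S\tilde\beta_S^2<4\tau^2$, and "No" otherwise.

**Theorem 3.3 (Testing bound).** *`Test-Bias-Norm` tests $k$-wise independence with $O(n^k/\delta^2)$ samples and $O(n^{2k}/\delta^2)$ arithmetic operations, where the implied constants are absolute. Moreover, it answers "Yes" with probability at least $2/3$ whenever $\Delta(D,\mathcal D_{\rm kwi})\le\delta/(12K\sqrt M)$.*

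The proof is in Appendix A.1.

## A Algorithmic consequences

This appendix analyzes the tester and shows how to compute a correction. Neither part is used in the proof of Theorem 3.1.

### A.1 Analysis of the testing algorithm

*Proof of Theorem 3.3.* Let $\beta\in\mathbb R^M$ be the vector of true biases, and let $|\cdot|$ denote Euclidean length, so that $|\beta|=b_2$. Each $\tilde\beta_S$ has mean $\beta_S$ and variance at most $1/m$. Hence the expectation of $|\tilde\beta-\beta|^2$ is at most $M/m\le\tau^2/3$. By Markov's inequality, $|\tilde\beta-\beta|<\tau$ with probability at least $2/3$. Suppose that this event occurs.

If $\Delta(D,\mathcal D_{\rm kwi})\ge\delta$, then Theorem 3.1 gives $|\beta|\ge\delta/(2K)=3\tau$. So $|\tilde\beta|>2\tau$, and the answer is "No".

Suppose instead that $\Delta(D,\mathcal D_{\rm kwi})\le\delta/(12K\sqrt M)=\tau/(2\sqrt M)$. The expectations of a $\pm1$-valued function under two distributions differ by at most twice their statistical distance. Therefore $|\beta_S|\le\tau/\sqrt M$ for each $S$, and $|\beta|\le\tau$. So $|\tilde\beta|<2\tau$, and the answer is "Yes".

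The algorithm takes $m=O(8^kM/\delta^2)$ samples and performs $O(kMm)$ operations. We have

$$8^kM\le(8e/k)^k\,n^k,\qquad k\,8^kM^2\le k\,(8e^2/k^2)^k\,n^{2k},$$

and the factors in front of $n^k$ and $n^{2k}$ are bounded over all $k\ge1$. $\square$

### A.2 A finite formula for the correction

The series (2) can be cut off after logarithmically many terms while keeping the cancellation exact.

**Proposition A.1.** *From the biases of $D$ on levels $1$ through $k$, one can compute the Fourier expansion of a function $h'\ge0$ of degree at most $2k$ with $Lh'=-L\varphi$ and $\mathbf Eh'\le2Kb_2$. This takes $O(M^2\log M)$ arithmetic operations on coefficients, including square roots.*

*Proof.* If $b_2=0$, take $h'=0$. Otherwise let $J=\lceil\frac12\log M\rceil$, take $g_j$ from (2), and set

$$h'=\frac{b_2}{K}\sum_{j=1}^J2^{-j}(K-g_j)^2+2^{-J}b_2\big(\sqrt M-g_{J+1}\big).$$

By Cauchy–Schwarz, $|g_{J+1}(x)|\le\sum_S|\hat g_{J+1}(S)|\le\sqrt M$ for every $x$, so $h'\ge0$. By (3),

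$$Lh'=b_2\big(2^{-J}g_{J+1}-g_1\big)-2^{-J}b_2\,g_{J+1}=-L\varphi .$$

Also $\mathbf Eh'\le(K+1/K+1)\,b_2\le2Kb_2$, since $2^J\ge\sqrt M$ and $K\ge\sqrt8$. The computation squares $J$ polynomials, each with at most $M$ terms, at a cost of $O(M^2)$ operations each. $\square$
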